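\documentclass[reqno,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\bary}{\operatorname{bar}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}

\title{On the Sample Complexity of Stochastic Fixed Point Methods in CAT(0) Spaces and the Cost of Negative Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
Let $T$ be a nonexpansive mapping of a separable Hadamard space, with a fixed point within distance $R$ of the starting point. Suppose that $Tx$ is accessible only through random samples with barycenter $Tx$ and variance at most $\sigma^2$. We prove that, for $\eps\le2^{-10}R$, the optimal number of samples needed to reach expected residual $\eps$ is of exact order $R/\eps+R\sigma^2/\eps^3$ in the worst case over all such spaces. Thus the nearly quadratic complexity known in Hilbert spaces does not extend to $CAT(0)$ spaces. We recover it in two situations. On Hadamard manifolds of curvature at least $-\kappa^2$, an expected $R/\eps+(1+\kappa R)\sigma^2/\eps^2$ samples suffice up to logarithmic factors. The second term is necessary in the hyperbolic plane when $\eps$ is also small compared with $\sigma$ and $1/\kappa$. If instead the law of the sample is $1$-Lipschitz in $x$ for the Wasserstein distance $W_1$, the complexity over all Hadamard spaces is $R/\eps+\sigma^2/\eps^2$ up to logarithmic factors, while any larger Lipschitz constant brings back the exponent $3$. We also construct a stochastic Halpern-type proximal optimizer for Lipschitz convex losses, with nearly quadratic complexity and no dependence on curvature.

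\medskip
\noindent\textbf{Keywords:} Hadamard spaces, asymptotic regularity, stochastic Halpern iteration, barycenters, oracle complexity, hyperbolic optimization.

\medskip
\noindent\textbf{Mathematics Subject Classification (2020):} 47H09, 47J26, 53C23, 62L20, 90C15.

\section{Introduction}

Hyperbolic spaces are used to represent hierarchical data because, like trees, they have exponentially growing balls. Models built on them are trained from random samples, usually by Riemannian stochastic gradient descent \cite{Bon}. Fixed point theory offers other training methods, and its guarantees are stated in terms of the residual $d(x,Tx)$ of a nonexpansive mapping $T$.

Foglia and Colao \cite{FC} showed that the linear proofs of the residual bounds for the Krasnosel'ski\u{\i}--Mann and Halpern iterations work in complete $CAT(0)$ spaces and give the same rates. They proposed a Halpern optimizer based on the resolvent and left its stochastic counterpart for future work. This raises the question of whether the agreement between linear and nonlinear rates survives the presence of noise.

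We show that in general it does not, and we determine the loss. In our model a query at $x$ returns a random point whose barycenter is $Tx$ and whose variance is at most $\sigma^2$. In a Hilbert space this is the usual unbiased oracle. Let $R$ bound the initial distance to a fixed point. For fixed $R,\sigma>0$, fixed $\kappa\ge0$ and all sufficiently small $\eps$, the worst-case number of samples needed for residual $\eps$ has the following order.

\begin{center}
\begin{tabular}{lll}
\hline
Setting & Samples & Tight up to\\
\hline
Hadamard spaces & $R\sigma^2/\eps^3$ & constants\\
Hadamard manifolds, curvature $\ge-\kappa^2$ & $(1+\kappa R)\sigma^2/\eps^2$ & logarithms\\
Hadamard spaces, $1$-Lipschitz oracle & $\sigma^2/\eps^2$ & logarithms\\
\hline
\end{tabular}
\end{center}

\noindent The upper bounds are dimension-free, and the lower bounds apply to all adaptive randomized methods. Negative curvature, which costs nothing when evaluations are exact, therefore multiplies the cost of noise. The last row shows how to avoid this cost, and it applies whenever each sample is itself produced by a nonexpansive mapping.

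Section~\ref{sec:prelim} collects the geometric tools. Section~\ref{sec:art} reviews earlier work and defines the model. Section~\ref{sec:main} states and proves the main theorems. Section~\ref{sec:opt} constructs the stochastic optimizer, and Section~\ref{sec:end} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

We refer to \cite{BH,Bac,Sturm} for the facts in this section. A Hadamard space $(X,d)$ is a complete $CAT(0)$ space. All our spaces are separable. We write $(1-t)x\oplus ty$ for the point of $[x,y]$ at distance $t\,d(x,y)$ from $x$, and $B(x,r)$ for a closed ball. The mapping $x\mapsto(1-t)x\oplus tu$ is $(1-t)$-Lipschitz. The metric projection $\pi_K$ onto a nonempty closed convex set $K$ is nonexpansive. Any four points satisfy
\begin{equation}\label{eq:quad}
d(x_1,x_3)^2+d(x_2,x_4)^2\le d(x_2,x_3)^2+d(x_4,x_1)^2+2\,d(x_1,x_2)\,d(x_3,x_4).
\end{equation}

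\begin{definition}
A continuous function $H:X\to\mathbb R$ is called \emph{strongly convex} if, for all $x,y\in X$ and $t\in[0,1]$,
\begin{equation}\label{eq:sc}
H((1-t)x\oplus ty)\le(1-t)H(x)+tH(y)-t(1-t)\,d(x,y)^2.
\end{equation}
\end{definition}

The functions $d(\cdot,u)^2$ are strongly convex. Every strongly convex function has a unique minimizer $b$, and
\begin{equation}\label{eq:growth}
H(z)\ge H(b)+d(z,b)^2\qquad(z\in X).
\end{equation}
For a continuous convex function $f$ and $\lambda>0$, the \emph{resolvent} $J_{\lambda f}x$ is the minimizer of $2\lambda f+d(x,\cdot)^2$. For a probability measure $\nu$ with finite second moment, the \emph{barycenter} $\bary\nu$ is the minimizer of $\int d(\cdot,y)^2\,\nu(dy)$, and the minimum value is the \emph{variance} of $\nu$. By \cite[Theorem 6.3]{Sturm},
\begin{equation}\label{eq:W1}
d(\bary\nu,\bary\nu')\le W_1(\nu,\nu'),
\end{equation}
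where $W_1(\nu,\nu')$ is the minimum of $\E\,d(Y,Y')$ over all couplings of $\nu$ and $\nu'$.

\begin{lemma}[Sturm \cite{Sturm}]\label{lem:mean}
Let $Y_1,Y_2,\dots$ be independent samples from a law with barycenter $b$ and variance at most $\sigma^2$. Put $S_1=Y_1$ and $S_m=(1-\frac1m)S_{m-1}\oplus\frac1mY_m$. Then $\E\,d(S_m,b)^2\le\sigma^2/m$.
\end{lemma}

\begin{proof}
By \eqref{eq:sc} and \eqref{eq:growth}, $\E\,d(S_m,b)^2\le(1-\frac1m)^2\,\E\,d(S_{m-1},b)^2+\sigma^2/m^2$. Now use induction.
\end{proof}

\begin{lemma}\label{lem:perturb}
Let $H$ be strongly convex with minimizer $b$, and let $\mu\in[0,1]$. The minimizer $z$ of $(1-\mu)H+\mu\,d(\cdot,u)^2$ satisfies $d(z,b)\le\mu\,d(b,u)$.
\end{lemma}

\begin{proof}
Put $t=d(z,b)$ and $D=d(b,u)$. Applying \eqref{eq:growth} to both functions, and using $d(z,u)\ge|D-t|$, we get
\[
(2-\mu)t^2\le\mu\bigl(D^2-d(z,u)^2\bigr)\le\mu(2Dt-t^2).
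\]
Hence $t\le\mu D$.
\end{proof}

On a Hadamard manifold, $\log_z=\exp_z^{-1}$ is nonexpansive. Suppose that the sectional curvature is at least $-\kappa^2$. The trigonometric bound of Zhang and Sra \cite{ZS} states that, for $V\in T_zX$ and $D=d(z,p)$,
\[
d(\exp_zV,p)^2\le D^2-2\langle V,\log_zp\rangle+\kappa D\coth(\kappa D)\,|V|^2,
\]
where $t\coth t$ is read as $1$ at $t=0$. Since $t\coth t\le1+t$, and since the left side is also at most $(D+|V|)^2$, we have
\begin{equation}\label{eq:cos}
d(\exp_zV,p)^2\le D^2-2\langle V,\log_zp\rangle+|V|^2+D\min\{\kappa|V|^2,4|V|\}.
\end{equation}
We denote by $\mathbb H^2_\kappa$ the simply connected complete surface of constant curvature $-\kappa^2$. On it the Hessian of $\frac12d(y,\cdot)^2$ is at most $1+\kappa\,d(y,\cdot)$.

\section{Stochastic Krasnosel'ski\u{\i}--Mann and Halpern methods}\label{sec:art}

With exact evaluations, $n$ steps of the Krasnosel'ski\u{\i}--Mann iteration give residual $O(n^{-1/2})$ \cite{CSV}, and $n$ steps of the Halpern iteration give $O(1/n)$ \cite{SS}. Both bounds hold in Hadamard spaces \cite{FC}. The second is optimal for deterministic methods already in Hilbert spaces \cite{PR}.

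\subsection{Known sample complexities}

In Euclidean spaces, Chen and Luo \cite{CL} reached residual $\eps$ with $\widetilde O(\eps^{-2})$ unbiased samples, where the tilde hides logarithms. They used the recursive regularization introduced by Allen-Zhu \cite{AZ}. A single-loop method with nearly optimal complexity in Hilbert spaces is given in \cite{YJCCX}, and the convergence of HalpernSGD in the linear setting is studied in \cite{CF}.

In finite-dimensional normed spaces, Bravo and Contreras \cite{BC} proved an upper bound $\widetilde O(\eps^{-5})$ and, under a span condition, a lower bound $\Omega(\eps^{-3})$. Diakonikolas, Guzm\'an and Mart\'inez-Rubio \cite{DGM} obtained $\widetilde O(\eps^{-3})$ in spaces of weak type $2$ by recursive anchoring, together with a lower bound $\Omega(\eps^{-3})$ in high-dimensional $\ell_\infty$. Lee \cite{Lee} removed the logarithms in $1/\eps$ for the $\ell_p$ norms with $p\ge2$.

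In Hadamard spaces, stochastic proximal methods are analyzed in \cite{OP,Bac18}. Pischke and Powell \cite{PP} give rates for stochastic schemes, including Krasnosel'ski\u{\i}--Mann schemes, under regularity assumptions. For geodesically convex minimization, the factor $1+\kappa R$ appears in the upper bounds of \cite{ZS}. Lower bounds based on volume growth go back to \cite{HM,CB}, and tight bounds for Lipschitz objectives were obtained in \cite{Cri,Wu}. We know of no earlier matching bounds for the following problem outside linear spaces.

\subsection{The barycentric oracle}

Throughout the paper,
\[
R>0,\qquad\sigma\ge0,\qquad0<\eps\le2^{-10}R,\qquad\Lambda:=\ln(R/\eps),
\]
and $c,C$ denote positive absolute constants.

\begin{definition}
Fix $x_0\in X$. An \emph{instance} is a Markov kernel $(P_x)_{x\in X}$ on $X$ such that every $P_x$ has variance at most $\sigma^2$, and such that $Tx:=\bary P_x$ is nonexpansive and has a fixed point in $B(x_0,R)$. A \emph{query} at $x$ returns a fresh sample from $P_x$.

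An \emph{$\eps$-method} for a class of instances is an adaptive, possibly randomized algorithm that returns $\hat x$ with $\E\,d(\hat x,T\hat x)\le\eps$ on every instance of the class. It knows $X,x_0,R,\sigma$ and the class, and may query any points of $X$. Its \emph{cost} is the supremum over the class of the expected number of queries. If no class is named, we mean all instances.
\end{definition}

\begin{definition}
An instance is \emph{$\beta$-Lipschitz} if $W_1(P_x,P_y)\le\beta\,d(x,y)$ for all $x,y$. It has \emph{bounded noise} if every $P_x$ is supported in $B(Tx,\sigma)$.
\end{definition}

If $P_x$ is the law of $T_\xi x$ for a random nonexpansive mapping $T_\xi$, then the kernel is $1$-Lipschitz. No common fixed point of the mappings $T_\xi$ is required. In the language of Markov chains, the $1$-Lipschitz condition is nonnegative coarse Ricci curvature \cite{Oll}.

\begin{remark}\label{rem:drift}
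On a manifold, $\log_xY$ with $Y\sim P_x$ is in general a biased estimate of $\log_xTx$, and its mean can point away from the fixed point. Let $T$ be the rotation of $\mathbb H^2_1$ by a small angle $\theta$ about $p$, and fix $x\ne p$ and $\sigma>0$. Let $Y$ be uniform on the two points at distance $\sigma$ from $Tx$ on a geodesic through $Tx$. With $v=\log_xTx$, we have
\[
\E\log_xY=Av+O(\theta^2),\qquad\langle v,\log_xp\rangle=O(\theta^2),
\]
where $A$ has eigenvalue $1$ along the geodesic and $\sigma\coth\sigma$ across it. For one of the two geodesics at angle $\pi/4$ to the direction of $v$, and small $\theta$, it follows that $\langle\E\log_xY,\log_xp\rangle<0$. So the usual drift argument of stochastic approximation does not apply to general instances.
\end{remark}

\section{Main results}\label{sec:main}

Our first theorem gives the exact order of the complexity without any lower curvature bound.

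\begin{theorem}\label{thm:general}
\emph{(i)} On every Hadamard space there is an $\eps$-method of cost at most
\[
C\Bigl(\frac R\eps+\frac{R\sigma^2}{\eps^3}\Bigr).
\]
\emph{(ii)} There is a metric tree on which every $\eps$-method has cost at least $c\,(R/\eps+R\sigma^2/\eps^3)$.
\end{theorem}

Here and below, the spaces in the lower bounds may depend on the parameters, including $\eps$. A lower curvature bound changes the exponent.

\begin{theorem}\label{thm:manifold}
Let $\kappa\ge0$.

\emph{(i)} On every Hadamard manifold with sectional curvature at least $-\kappa^2$ there is an $\eps$-method of cost at most
\[
C\Bigl(\Lambda\frac R\eps+(\Lambda^5+\Lambda^2\kappa R)\frac{\sigma^2}{\eps^2}\Bigr).
\]

\emph{(ii)} If $\eps\le2^{-10}\sigma$ and $\kappa\eps\le2^{-10}$, every $\eps$-method on $\mathbb H^2_\kappa$ has cost at least
\[
c\,(\Lambda+\kappa R)\frac{\sigma^2}{\eps^2}.
\]
This holds even if $T$ is required to be the resolvent of a convex function. If $\kappa\sigma\le1$, one may also require bounded noise.
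\end{theorem}

Put $\zeta=1+R\min\{\kappa,1/\eps\}$. Suppose that $\eps\le2^{-10}\sigma$ and that the noise term dominates, that is, $R\eps\le\zeta\sigma^2$. Then the worst-case complexity over Hadamard manifolds of curvature at least $-\kappa^2$ lies between $c\,\zeta\sigma^2/\eps^2$ and $C\Lambda^5\zeta\sigma^2/\eps^2$. To see this, use the better of the two upper bounds, and apply Theorem~\ref{thm:manifold}(ii) with $\min\{\kappa,2^{-10}/\eps\}$ in place of $\kappa$.

The next theorem identifies a condition on the oracle that removes the dependence on curvature, and shows that its constant is sharp.

\begin{theorem}\label{thm:lip}
\emph{(i)} On every Hadamard space there is an $\eps$-method for $1$-Lipschitz instances of cost at most
\[
C\Lambda^3\Bigl(\frac R\eps+\frac{\sigma^2}{\eps^2}\Bigr).
\]

\emph{(ii)} There is a Hadamard space on which every $\eps$-method for $1$-Lipschitz instances has cost at least $c\,(R/\eps+\sigma^2/\eps^2)$.

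\emph{(iii)} Let $0<\eta\le1$ and $\eps\le\eta R/16$. There is a metric tree on which every $\eps$-method for $(1+3\eta)$-Lipschitz instances has cost at least $c\,\eta\,(R/\eps+R\sigma^2/\eps^3)$.
\end{theorem}

The tree instances use rare samples far from $Tx$. The Hilbert space exponent fails even when such samples are excluded.

\begin{theorem}\label{thm:bounded}
If $\eps\le2^{-10}\sigma$, there is a compact two-dimensional Hadamard space on which every $\eps$-method for instances with bounded noise has cost at least $c\,R\sigma^{3/2}/\eps^{5/2}$.
\end{theorem}

We first establish a reduction common to all the upper bounds, then treat the three settings, and finally prove the lower bounds.

\subsection{Recursive anchoring in a metric space}

The reduction is a metric form of the recursive regularization of \cite{AZ,CL,DGM}. Write $\|Z\|=(\E Z^2)^{1/2}$. Put $J=\lceil\log_2(4R/\eps)\rceil$ and
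\[
r_j=2^{-j}R,\qquad e_j=\frac\eps{200}\max\Bigl\{2^{-j/4},\frac1J\Bigr\},\qquad\mu_j=\frac{e_j}{r_j}.
\]
Then $\eps/8<r_J\le\eps/4$. Summing over $1\le j\le J$, we have, for $s=1,2,3$,
\begin{equation}\label{eq:sums}
\sum e_j\le\frac{7\eps}{200},\qquad\sum\mu_j\le\frac12,\qquad\sum\frac{r_j}{e_j^s}\le\frac{CR}{\eps^s},\qquad\sum\frac1{e_j^2}\le\frac{C\Lambda^3}{\eps^2}.
\end{equation}

Let $T_0=T$ and $u_0=x_0$, and let $p_0\in B(x_0,R)$ be a fixed point of $T$. At stage $j=1,\dots,J$ we use the anchor $u_{j-1}$ to define a mapping $T_j$ with
\begin{align}
d(T_jx,T_jy)&\le(1-\mu_j)\,d(x,y),\label{eq:A1}\\
d(T_jx,T_{j-1}x)&\le\mu_j\,d(T_{j-1}x,u_{j-1}).\label{eq:A2}
\end{align}
Let $p_j$ be its unique fixed point. The stage runs an inner iteration $(z_k)$ from $z_0=u_{j-1}$, and its last iterate is the next anchor $u_j$. The output is $u_J$. Note that $T_j$ and $p_j$ depend only on the samples of earlier stages.

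Put $D_j=d(u_j,p_j)$, and call stage $j$ \emph{accurate} if $\|D_j\|\le r_j$. This is a condition on a second moment, not a random event. Stage $0$ is accurate.

\begin{lemma}\label{lem:outer}
Assume \eqref{eq:A1} and \eqref{eq:A2}, and suppose that stages $0,\dots,j-1$ are accurate.

\emph{(a)} We have $\|d(p_j,Tp_j)\|\le\eps/2$ and $\E\sum_{i=1}^j\mu_i\,d(p_j,u_{i-1})^2\le\frac23R\eps$.

\emph{(b)} Suppose that, for some $\gamma\in(0,1]$ and all $k$,
\begin{equation}\label{eq:inner}
\E\,d(z_{k+1},p_j)^2\le(1-\gamma)\,\E\,d(z_k,p_j)^2+\tfrac12\gamma r_j^2.
\end{equation}
Then $\lceil4/\gamma\rceil$ inner steps make stage $j$ accurate.

\emph{(c)} If $j=J$ and stage $J$ is also accurate, then $\|d(u_J,Tu_J)\|\le\eps$.
\end{lemma}

\begin{proof}
Inserting the point $T_ip_{i-1}$, we obtain
\[
d(p_i,p_{i-1})\le(1-\mu_i)\,d(p_i,p_{i-1})+\mu_iD_{i-1},
\]
so $d(p_i,p_{i-1})\le D_{i-1}$. Consequently, for $1\le i\le j$,
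\begin{equation}\label{eq:drift}
\|d(p_j,u_{i-1})\|\le r_{i-1}+\sum_{l=i-1}^{j-1}r_l\le6r_i,\qquad\|d(p_j,u_{j-1})\|\le4r_j.
\end{equation}
Put $\rho_i=d(p_j,T_ip_j)$. Then $\rho_j=0$, and \eqref{eq:A2} gives
\[
\rho_{i-1}\le\rho_i+\mu_i\bigl(\rho_{i-1}+d(p_j,u_{i-1})\bigr).
\]
Summing and using $\sum\mu_i\le\frac12$, we find $\max_{0\le i\le j}\rho_i\le2\sum_{i=1}^j\mu_i\,d(p_j,u_{i-1})$. Thus $\|\rho_0\|\le12\sum e_i\le\eps/2$. The second expression in (a) is at most $36\sum e_ir_i\le18R\cdot7\eps/200\le\frac23R\eps$.

For (b), iterating \eqref{eq:inner} and using \eqref{eq:drift} gives $\E D_j^2\le16\exp(-4)\,r_j^2+r_j^2/2\le r_j^2$. Part (c) follows from $d(u_J,Tu_J)\le2D_J+d(p_J,Tp_J)$.
\end{proof}

In the proofs below we fix a stage, assume inductively that the earlier stages are accurate, and abbreviate $\mu=\mu_j$, $r=r_j$, $p=p_j$.

\subsection{Upper bounds for general instances}

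In this subsection we use the Halpern mappings
\begin{equation}\label{eq:Tj}
T_jx=(1-\mu_j)T_{j-1}x\oplus\mu_ju_{j-1},
\end{equation}
which satisfy \eqref{eq:A1} and \eqref{eq:A2}. We have $T_j=\Phi_j\circ T$, where $\Phi_j$ is nonexpansive and known to the method. Apply $\Phi_j$ to the mean $S_m$ of Lemma~\ref{lem:mean}, computed from $m$ queries at $x$. We call the result $Z$ an \emph{$m$-estimate} of $T_jx$. Conditionally on the past, $\E\,d(Z,T_jx)^2\le\sigma^2/m$.

\begin{proof}[Proof of Theorem~\ref{thm:general}(i)]
Let $z_{k+1}$ be an $m$-estimate of $T_jz_k$, with $m=1+\lfloor4\sigma^2/e_j^2\rfloor$. Then
\[
\|d(z_{k+1},p)\|\le(1-\mu)\|d(z_k,p)\|+\mu r/2.
\]
By convexity of the square, \eqref{eq:inner} holds with $\gamma=\mu$. The stage uses $m\lceil4/\mu\rceil\le C(r_j/e_j+\sigma^2r_j/e_j^3)$ queries. Lemma~\ref{lem:outer} and \eqref{eq:sums} finish the proof.
\end{proof}

In this argument the error $\sigma/\sqrt m$ enters at first order. On a manifold we can make most of it enter at second order. We use randomized multilevel debiasing \cite{Giles,RG}, which was applied to Euclidean minimizers in \cite{ACJJS}. We carry it out in the tangent space at a preliminary estimate of the target. Curvature then multiplies only the estimation error and not the length of the step.

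\begin{lemma}\label{lem:debias}
Let $X$ be a Hadamard manifold of curvature at least $-\kappa^2$, let $z^*=T_jx$, and let $m,n\ge1$ be integers. With at most $3nm$ queries in expectation, one can produce $\hat z$ such that, for every $p\in X$ and with $D=d(z^*,p)$,
\begin{equation}\label{eq:debias}
\E\,d(\hat z,p)^2\le D^2+\frac{2\sigma D}{\sqrt{2^nm}}+17(1+\kappa D)\frac{n\sigma^2}m.
\end{equation}
\end{lemma}

\begin{proof}
Let $Z_0,\dots,Z_n$ be independent, with $Z_i$ a $2^im$-estimate of $z^*$, and put $z=Z_0$. Independently, choose level $i\in\{1,\dots,n\}$ with probability $2^{-i}$ and set
\[
V=2^i(\log_zZ_i-\log_zZ_{i-1}).
\]
With the remaining probability set $V=0$. Return $\hat z=\exp_zV$. Only $Z_0$, $Z_{i-1}$ and $Z_i$ have to be computed, so the expected number of queries is at most $m+\frac32nm$.

Since $\log_z$ is nonexpansive,
\[
\E|V|^2\le\sum_{i=1}^n2^i\Bigl(\frac\sigma{\sqrt{2^im}}+\frac\sigma{\sqrt{2^{i-1}m}}\Bigr)^2\le\frac{6n\sigma^2}m.
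\]
The conditional mean telescopes to $\E[V\mid z]=\E[\log_zZ_n\mid z]$. It therefore differs from $\log_zz^*$ by at most $b:=\sigma/\sqrt{2^nm}$.

Put $t=d(z,z^*)$, so that $d(z,p)\le D+t$ and $\E t^2\le\sigma^2/m$. The inequality $|\log_zz^*-\log_zp|\le D$ gives
\[
d(z,p)^2-2\langle\E[V\mid z],\log_zp\rangle\le D^2-t^2+2b(D+t)\le D^2+2bD+b^2.
\]
The last term of \eqref{eq:cos} is at most $\kappa D|V|^2+4t|V|$. Splitting it in this way avoids any use of third moments. Taking expectations in \eqref{eq:cos}, we obtain
\[
\E\,d(\hat z,p)^2\le D^2+2bD+b^2+(1+\kappa D)\frac{6n\sigma^2}m+4\sqrt{6n}\,\frac{\sigma^2}m,
\]
which implies \eqref{eq:debias}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:manifold}(i)]
Let $z_{k+1}$ be the estimate of $T_jz_k$ from Lemma~\ref{lem:debias}, with
\[
n=\lceil\log_2(1/\mu)\rceil\le C\Lambda,\qquad m=1+\Bigl\lfloor\frac{68\,n\sigma^2(1+\kappa r)}{\mu r^2}\Bigr\rfloor.
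\]
These choices give
\[
\frac{17n\sigma^2}m\le\frac{\mu r^2}{4(1+\kappa r)},\qquad\frac\sigma{\sqrt{2^nm}}\le\frac{\mu r}8.
\]
Put $D=d(T_jz_k,p)\le(1-\mu)\,d(z_k,p)$. Conditionally on the past, \eqref{eq:debias} yields
\begin{align*}
\E\,d(z_{k+1},p)^2&\le D^2+\tfrac12\mu rD+\tfrac14\mu r^2\\
&\le(1+\mu)D^2+\tfrac12\mu r^2\le(1-\mu)\,d(z_k,p)^2+\tfrac12\mu r^2.
\end{align*}
So \eqref{eq:inner} holds with $\gamma=\mu$. The expected number of queries in the stage is at most
\[
3nm\lceil4/\mu\rceil\le C\Bigl(\Lambda\frac{r_j}{e_j}+\Lambda^2\frac{\sigma^2(1+\kappa r_j)}{e_j^2}\Bigr).
\]
Now apply Lemma~\ref{lem:outer} and sum using \eqref{eq:sums}.
\end{proof}

\subsection{A curvature-free bound for $1$-Lipschitz instances}\label{sub:lip}

Here we mix the anchors into the law of the sample. Define
\[
Q^0_x=P_x,\qquad Q^j_x=(1-\mu_j)Q^{j-1}_x+\mu_j\delta_{u_{j-1}},\qquad T_jx=\bary Q^j_x,
\]
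where $\delta_u$ is the point mass at $u$. Explicitly, $Q^j_x=(1-w)P_x+\sum_{i=1}^jw_i\delta_{u_{i-1}}$, with
\begin{equation}\label{eq:weights}
w_i=\mu_i\prod_{l=i+1}^j(1-\mu_l)\le\mu_i,\qquad w=\sum_{i=1}^jw_i\ge\mu_j.
\end{equation}
Property \eqref{eq:A1} follows from \eqref{eq:W1} and the $1$-Lipschitz assumption. Property \eqref{eq:A2} follows from Lemma~\ref{lem:perturb}. The inner iteration is the single-sample Krasnosel'ski\u{\i}--Mann scheme
\begin{equation}\label{eq:KM}
z_{k+1}=(1-a)z_k\oplus aY_k,\qquad Y_k\sim Q^j_{z_k}.
\end{equation}

\begin{lemma}\label{lem:KM}
Let the instance be $1$-Lipschitz, let $0<a\le\frac14$, and let $s^2$ be the variance of $Q^j_p$. For fixed anchors, $x\in X$ and $Y\sim Q^j_x$,
\[
\E\,d((1-a)x\oplus aY,p)^2\le(1-a\mu)\,d(x,p)^2+a^2(8\sigma^2+2s^2).
\]
\end{lemma}

\begin{proof}
Write $D=d(x,p)$. Under an optimal coupling of $P_x$ and $P_p$, the distance between the two samples has mean at most $D$. It differs from the constant $d(Tx,Tp)$ by at most $2\sigma$ in $L^2$, so its variance is at most $4\sigma^2$. Couple each anchor with itself. This gives $Y\sim Q^j_x$ and $Y'\sim Q^j_p$ with
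\[
\E\,d(Y,Y')\le(1-\mu)D,\qquad\E\,d(Y,Y')^2\le D^2+4\sigma^2.
\]
Since $p=\bary Q^j_p$, we also have $\E\,d(p,Y')^2=s^2$ and, by \eqref{eq:growth}, $\E\,d(x,Y')^2\ge s^2+D^2$.

Put $\rho^2=\E\,d(x,Y)^2$ and $\Gamma=D^2+\rho^2-\E\,d(Y,p)^2$. Apply \eqref{eq:quad} first to $(x,p,Y',Y)$ and then to $(x,Y,Y',p)$. After taking expectations, we obtain
\begin{align*}
s^2+D^2+\E\,d(Y,p)^2&\le s^2+\rho^2+2(1-\mu)D^2,\\
s^2+D^2+\E\,d(Y,p)^2&\le2D^2+4\sigma^2+2\rho s.
\end{align*}
The first inequality says that $\Gamma\ge2\mu D^2$. The second says that $\Gamma\ge(\rho-s)^2-4\sigma^2$, whence $\rho^2\le2\Gamma+8\sigma^2+2s^2$. By \eqref{eq:sc},
\begin{align*}
\E\,d((1-a)x\oplus aY,p)^2&\le D^2-a\Gamma+a^2\rho^2\\
&\le D^2-a(1-2a)\Gamma+a^2(8\sigma^2+2s^2).
\end{align*}
The claim follows because $(1-2a)\Gamma\ge\mu D^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}(i)]
By \eqref{eq:weights},
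\[
s^2\le2\sigma^2+2\,d(p,Tp)^2+\sum_{i=1}^j\mu_i\,d(p,u_{i-1})^2.
\]
Lemma~\ref{lem:outer}(a) gives $\E s^2\le2\sigma^2+R\eps$. Hence $\E(8\sigma^2+2s^2)\le v:=12\sigma^2+2R\eps$. Run \eqref{eq:KM} with $a=\mu r^2/(2v)$, which is at most $\frac14$. Lemma~\ref{lem:KM} gives \eqref{eq:inner} with $\gamma=a\mu=e_j^2/(2v)$. The stage uses at most $\lceil8v/e_j^2\rceil$ queries. By \eqref{eq:sums}, the total is at most $C\Lambda^3v/\eps^2$.
\end{proof}

\subsection{Lower bounds in trees}

From now on put $\delta=4\eps$. All the lower bounds use the following standard consequence of Fano's inequality.

\begin{lemma}\label{lem:fano}
Consider $M\ge16$ instances $P^1,\dots,P^M$ on $X$, with barycenter mappings $T^{(1)},\dots,T^{(M)}$. Suppose that the sets $\{x:d(x,T^{(i)}x)<\delta\}$ are pairwise disjoint. Suppose also that, for some kernel $P^0$ and some $I>0$, the relative entropies satisfy $\KL(P^i_x\,\|\,P^0_x)\le I$ for all $i$ and $x$. Then every $\eps$-method for these instances has cost at least $(\ln M)/(16I)$.
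\end{lemma}

\begin{proof}
Let $N$ be the cost. By Markov's inequality, with probability at least $\frac12$ the method stops within $4N$ queries and has residual less than $\delta$. In that event its output identifies $i$. Choose $i$ uniformly and truncate the method after $\lfloor4N\rfloor$ queries. By the chain rule for relative entropy, the mutual information between $i$ and the transcript, including the internal randomness, is at most $4NI$. Fano's inequality gives $\frac12\ln M\le4NI+\ln2$. Finally, $\ln2\le\frac14\ln M$.
\end{proof}

Oracles that reveal information only on rare events were used in linear spaces in \cite{ACDFSW,BC}. In a tree, each such event can be made to reveal only a bounded number of bits.

\begin{proof}[Proof of Theorems~\ref{thm:lip}(iii) and~\ref{thm:general}(ii)]
The second statement follows from the first with $\eta=1$. Put
\[
\ell=\delta/\eta,\qquad n=\lfloor R/\ell\rfloor\ge4,\qquad q=\frac{\delta^2}{\delta^2+\sigma^2}.
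\]
Let $K$ be the binary tree with root $x_0$, depth $n$ and edges of length $\ell$. Let $X$ be $K$ with a half-line attached at every vertex. We define an instance $P^p$ for each of the $2^n$ leaves $p$. It is enough to define $P^p_x$ for $x\in K$ and then put $P^p_x=P^p_{\pi_Kx}$.

\emph{The mapping.} For $x\in K$, let $T_px$ be the point of $[x,p]$ at distance $\tau=\eta\min\{\ell,d(x,p)\}\le\delta$ from $x$. This mapping fixes $p$. It is nonexpansive on each edge, hence on $K$. For $x\in X$ we have $d(x,T_p\pi_Kx)\ge d(\pi_Kx,T_p\pi_Kx)$. A residual less than $\delta$ therefore forces $d(\pi_Kx,p)<\ell$, and this holds for at most one leaf.

\emph{The oracle.} For $x\in K$ and a vertex $v$, consider the ray that runs from $x$ to $v$ and continues along the half-line at $v$. Let $y(x,v)$ be its point at distance $\eta\min\{\ell,d(x,v)\}/q$ from $x$.

Write $d(x,p)=(k+s)\ell$ with $k$ an integer and $0\le s<1$. For $0\le i\le k$ let $v_i$ be the vertex of $[x,p]$ at distance $i\ell$ from $p$, and put $v_i=p$ for $i<0$. Choose $v=v_{k-1}$ with probability $s$, and $v=v_{k-2}$ otherwise. Return $x$ with probability $1-q$ and $y(x,v)$ with probability $q$.

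Either $v=p$ or $d(x,v)\ge\ell$. In both cases $d(x,y(x,v))=\tau/q$ and $(1-q)x\oplus q\,y(x,v)=T_px$. Conditionally on $v$, the answer thus has barycenter $T_px$ and variance $(1-q)\tau^2/q\le\sigma^2$. The same is then true unconditionally.

\emph{The Lipschitz constant.} Let $x,x'$ be interior points of one edge, at distance $t$. They have the same two possible vertices $v$, and the corresponding rays are nested. Hence $d(y(x,v),y(x',v))\le t+\eta t/q$. Moving the atoms of $P^p_x$ to those of $P^p_{x'}$, with unchanged weights, costs at most $(1+\eta)t$. Correcting the weights moves mass $qt/\ell$ over a distance at most $2\delta/q$, which costs at most $2\eta t$. The law is continuous in $W_1$ at the vertices, because the limit $s\to1$ for $k$ agrees with $s=0$ for $k+1$. So the instance is $(1+3\eta)$-Lipschitz.

\emph{The information bound.} We always have $d(x,v)<3\ell$, and at most $14$ vertices satisfy this. Define $P^0_x$ by the same procedure, with $v$ uniform among those vertices. By the data processing inequality, $\KL(P^p_x\,\|\,P^0_x)\le q\ln14\le3q$. Lemma~\ref{lem:fano} bounds the cost from below by
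\[
\frac{n\ln2}{48q}\ge c\,\eta\,\frac R\eps\Bigl(1+\frac{\sigma^2}{\eps^2}\Bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}(ii)]
Take $\eta=1$ and $q=1$ in the preceding construction. The oracle is then exact, hence $1$-Lipschitz, and the cost is at least $cR/\eps$.

If $\sigma>0$, consider also $X=\mathbb R$, $x_0=0$ and the constant kernels $P^i_x=\mathcal N(2(i-1)\delta,\sigma^2)$ for $1\le i\le16$. Lemma~\ref{lem:fano}, with $P^0=P^1$ and $I=450\delta^2/\sigma^2$, gives the bound $c\sigma^2/\eps^2$. Use whichever space gives the larger bound.
\end{proof}

\subsection{Lower bounds in the hyperbolic plane and with bounded noise}

On a surface, the exact direction of $Tx$ could carry an unlimited amount of information. The next lemma hides it while prescribing the barycenter exactly.

\begin{lemma}\label{lem:hide}
Let $o$ be a point of a Hadamard surface, and let $L,\rho>0$, $q\in(0,1]$ and $h\ge1$. For unit vectors $\omega$ at $o$, put $y_\omega=\exp_o(L\omega)$. Assume that the Hessian of every function $\frac12d(y_\omega,\cdot)^2$ is at most $h$ on $B(o,\rho)$, and that
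\begin{equation}\label{eq:hide}
8(1+qh)\rho\le qL.
\end{equation}
Let $\nu$ give mass $1-q$ to $o$ and spread mass $q$ over the points $y_\omega$, uniformly in $\omega$. Then every $z\in B(o,\rho)$ is the barycenter of a law $\nu_z$ that has the same support, gives mass $1-q$ to $o$, and satisfies
\[
\KL(\nu_z\,\|\,\nu)\le\frac{8(1+qh)^2\rho^2}{qL^2}.
\]
\end{lemma}

\begin{proof}
Identify the tangent planes at $z$ and $o$ by parallel transport along $[z,o]$. The field $x\mapsto\log_xy$ is minus the gradient of the convex function $\frac12d(y,\cdot)^2$. Hence
\[
\log_zy_\omega=L\omega+a(\omega),\qquad|a(\omega)|\le h\rho.
\]
Give $\omega$ the density $1+\langle w,\omega\rangle$ with respect to the uniform probability $d\omega$, for a vector $w$ to be chosen. The first-order condition for $z$ to be the barycenter is
\[
(1-q)\log_zo+q\int a(\omega)\,d\omega+q\Bigl[\frac L2w+\int a(\omega)\langle w,\omega\rangle\,d\omega\Bigr]=0.
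\]
The bracket is linear in $w$, and its norm is at least $(L/2-h\rho)|w|\ge L|w|/4$. So the equation has a unique solution, and
\[
|w|\le\frac{4(1+qh)\rho}{qL}\le\frac12.
\]
The density is therefore positive, and by convexity $z$ is the barycenter. The relative entropy is at most the $\chi^2$-divergence, which equals $q|w|^2/2$.
\end{proof}

The remaining two proofs use the same mappings. Assume $\kappa\delta\le1$. For $p\in\mathbb H^2_\kappa$, let $T_px$ be the point of $[x,p]$ at distance $\min\{\delta,d(x,p)\}$ from $x$. This is the resolvent of $\delta\,d(\cdot,p)$, so it is nonexpansive. Its residual is less than $\delta$ exactly when $d(x,p)<\delta$.

Let $\mathcal P$ be a maximal subset of $B(x_0,R)$ with mutual distances at least $2\delta$. The mappings $T_p$, $p\in\mathcal P$, satisfy the disjointness hypothesis of Lemma~\ref{lem:fano}. For $\kappa>0$, comparing areas gives
\[
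|\mathcal P|\ge\frac{\sinh^2(\kappa R/2)}{\sinh^2(\kappa\delta)}\ge\Bigl(\frac R{32\eps}\Bigr)^2\exp(\kappa R/2).
\]
Here we used $\sinh t\ge\frac t2\exp(t/2)$ for $t\ge0$ and $\sinh t\le2t$ for $0\le t\le1$. The final bound also holds for $\kappa=0$. Since $R/\eps\ge2^{10}$, we conclude that
\begin{equation}\label{eq:pack}
\ln|\mathcal P|\ge\Lambda+\kappa R/2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:manifold}(ii)]
For a query at $x$, apply Lemma~\ref{lem:hide} with $o=x$, $z=T_px$, $\rho=\delta$ and
\[
L=\frac\sigma2\max\{1,\kappa\sigma\},\qquad q=\frac{\sigma^2}{4L^2},\qquad h=1+\kappa(L+\delta).
\]
We have $q\kappa L\le\frac12$ and $\kappa\delta\le\frac12$, so $1+qh\le3$. Also $qL=\frac12\min\{\sigma,1/\kappa\}\ge24\delta$. Thus \eqref{eq:hide} holds.

The law $P^p_x=\nu_z$ has barycenter $T_px$. Its variance is at most its second moment about $x$, which is $qL^2=\sigma^2/4$. Its relative entropy with respect to $P^0_x=\nu$ is at most $288\delta^2/\sigma^2$. Lemma~\ref{lem:fano} and \eqref{eq:pack} give the bound. If $\kappa\sigma\le1$, every sample lies within $\sigma/2+\delta\le\sigma$ of $T_px$.
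\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
We keep the fixed points in a strongly curved plane and place the samples in attached discs that are flat away from their centers. Put $\kappa=(\sigma\delta)^{-1/2}$, so that $\kappa\delta\le1$.

Choose a smooth function $k:[0,\infty)\to[0,\kappa^2]$ that equals $\kappa^2$ on $[0,2\delta]$ and vanishes on $[3\delta,\infty)$. Let $g''=kg$, $g(0)=0$, $g'(0)=1$. The metric $dr^2+g(r)^2d\phi^2$ defines a Hadamard surface $\Sigma$ with pole $o$ and curvature $-k(r)$. Its ball $B(o,2\delta)$ is isometric to a ball of $\mathbb H^2_\kappa$.

Consider a unit-speed geodesic starting at $y\in\Sigma$. The nonzero eigenvalue $u(t)$ of the Hessian of $d(y,\cdot)$ along it satisfies $u'+u^2=k$ and $u\ge1/t$, and $u-1/t\to0$ as $t\to0$. Hence $(u-1/t)'\le k$. The geodesic spends length at most $6\delta$ in $B(o,3\delta)$, so $tu(t)\le1+6\kappa^2\delta t$. Thus the Hessian of $\frac12d(y,\cdot)^2$ is at most $7$ within distance $\sigma$ of $y$. Since $\delta\le\sigma/256$, Lemma~\ref{lem:hide} applies on $\Sigma$ with
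\[
L=\sigma/2,\qquad\rho=2\delta,\qquad q=1,\qquad h=7.
\]

Let $K=B(x_0,R)\subset\mathbb H^2_\kappa$, and choose a finite $\delta$-net $\{o_i\}\subset K$. Start with $B(x_0,R+2\delta)$. For each $i$, attach a copy of the disc $B(o,\sigma/2)\subset\Sigma$ by identifying $B(o,2\delta)$ with $B(o_i,2\delta)$. Gluing two $CAT(0)$ spaces along isometric complete convex subsets gives a $CAT(0)$ space \cite[Theorem II.11.1]{BH}. The result $X$ is therefore a compact two-dimensional Hadamard space, in which $K$ and all the attached discs are convex.

For $p\in\mathcal P$ use the mapping $T_p\pi_K$. A residual less than $\delta$ forces $d(\pi_Kx,p)<\delta$, so disjointness is preserved. Given a query $x$, take the first $o_i$ within $\delta$ of $\pi_Kx$. This choice does not depend on $p$, and $z=T_p\pi_Kx$ belongs to $B(o_i,2\delta)$. Answer with the law $\nu_z$ in the $i$th disc, and use $\nu$ in that disc as the reference law.

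Projection onto the disc does not increase distances to the support of $\nu_z$. Hence the barycenter of $\nu_z$ in $X$ is still $z$. Every sample is within $\sigma/2+2\delta\le\sigma$ of $z$, and the relative entropy is at most $C\delta^2/\sigma^2$. By Lemma~\ref{lem:fano} and \eqref{eq:pack}, the cost is at least a constant multiple of $\kappa R\sigma^2/\eps^2=\frac12R\sigma^{3/2}/\eps^{5/2}$.
\end{proof}

\section{A hyperbolic HalpernSGD-based optimizer}\label{sec:opt}

The optimizer of \cite{FC} applies the Halpern iteration to $J_{\lambda f}$. In training one has $f=\E f_\xi$, and only the resolvents of the sample losses are available. Theorem~\ref{thm:lip}(i) applies to the barycenter of $J_{\lambda f_\xi}x$, but this barycenter generally differs from $J_{\lambda f}x$. A variant of the method controls the residual of $J_{\lambda f}$ itself.

Put $v=\lambda^2G^2+2R\eps$, with $G$ as in the theorem below, and start from $u_0=x_0$. At stage $j=1,\dots,J$, take the weights \eqref{eq:weights}, the step $a=\mu_jr_j^2/(2v)$ and $z_0=u_{j-1}$. Perform $\lceil8v/e_j^2\rceil$ steps of
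\begin{equation}\label{eq:opt}
z_{k+1}=
\begin{cases}
J_{a\lambda f_{\xi_k}}z_k&\text{with probability }1-w,\\
(1-a)z_k\oplus au_{i-1}&\text{with probability }w_i,\quad1\le i\le j,
\end{cases}
\end{equation}
with fresh independent samples $\xi_k$. Call the last iterate $u_j$.

\begin{theorem}\label{thm:opt}
Let $X$ be a Hadamard space and $\lambda>0$. Let $f_\xi:X\to\mathbb R$ be random convex $G_\xi$-Lipschitz functions, integrable at each point, with $\E G_\xi^2\le G^2$. Suppose that $f=\E f_\xi$ has a minimizer in $B(x_0,R)$. Then \eqref{eq:opt} evaluates at most
\[
C\Lambda^3\Bigl(\frac R\eps+\frac{\lambda^2G^2}{\eps^2}\Bigr)
\]
sample resolvents, and $\E\,d(u_J,J_{\lambda f}u_J)^2\le\eps^2$.
\end{theorem}

The Euclidean analogue for subgradient methods is due to Davis and Drusvyatskiy \cite{DD}. The one-step estimate below is of the kind used in \cite{OP,Bac18}.

\begin{proof}
Put
\[
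H^0_x=2\lambda f+d(x,\cdot)^2,\qquad H^j_x=(1-\mu_j)H^{j-1}_x+\mu_j\,d(\cdot,u_{j-1})^2,
\]
and let $T_jx$ minimize $H^j_x$. Then $T_0=J_{\lambda f}$, and Lemma~\ref{lem:perturb} gives \eqref{eq:A2}. We can write $H^j_x=F+(1-w)\,d(x,\cdot)^2$, where
\[
F=2(1-w)\lambda f+\sum_{i=1}^jw_i\,d(\cdot,u_{i-1})^2.
\]
For $z=T_jx$ and $z'=T_jx'$, inequalities \eqref{eq:growth} and \eqref{eq:quad} give
\begin{align*}
2\,d(z,z')^2&\le(1-w)\bigl[d(x,z')^2+d(x',z)^2-d(x,z)^2-d(x',z')^2\bigr]\\
&\le2(1-w)\,d(x,x')\,d(z,z').
\end{align*}
This proves \eqref{eq:A1}. The function $F/w$ is strongly convex, and its minimizer is fixed by $T_j$. That minimizer is therefore $p=p_j$, and $F(x)-F(p)\ge\mu\,d(x,p)^2$.

Now let $x^+$ be the result of one step from $x$. For a resolvent step, \eqref{eq:growth} and the Lipschitz bound give
\begin{align*}
d(x^+,p)^2&\le d(x,p)^2-2a\lambda\bigl(f_\xi(x^+)-f_\xi(p)\bigr)-d(x,x^+)^2\\
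&\le d(x,p)^2-2a\lambda\bigl(f_\xi(x)-f_\xi(p)\bigr)+a^2\lambda^2G_\xi^2.
\end{align*}
For a step towards an anchor $u$, use \eqref{eq:sc}, $d(x,u)^2\le2d(x,p)^2+2d(p,u)^2$ and $a\le\frac12$ to get
\[
d(x^+,p)^2\le d(x,p)^2-a\bigl(d(x,u)^2-d(p,u)^2\bigr)+2a^2d(p,u)^2.
\]
Averaging over the step, with the anchors fixed, we obtain
\[
\E\,d(x^+,p)^2\le(1-a\mu)\,d(x,p)^2+a^2\Bigl(\lambda^2G^2+2\sum_{i=1}^j\mu_i\,d(p,u_{i-1})^2\Bigr).
\]
By Lemma~\ref{lem:outer}(a), the last bracket has expectation at most $v$. Thus \eqref{eq:inner} holds with $\gamma=a\mu=e_j^2/(2v)$. Lemma~\ref{lem:outer} and \eqref{eq:sums} complete the proof.
\end{proof}

\section{Conclusion and Future Work}\label{sec:end}

Deterministic Halpern rates pass from Hilbert spaces to Hadamard spaces, but the optimal stochastic rate does not. For general barycentric oracles, and up to logarithms, curvature multiplies the worst-case cost of noise by $1+R\min\{\kappa,1/\eps\}$. The factor disappears for $1$-Lipschitz oracles and for sample resolvents of Lipschitz convex losses. This gives a statistical reason for building stochastic hyperbolic optimizers from nonexpansive steps, in addition to the geometric reason given in \cite{FC}.

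Two gaps remain. We have not determined the exact logarithmic factors in Theorems~\ref{thm:manifold} and~\ref{thm:lip}. For bounded noise in arbitrary Hadamard spaces, Theorems~\ref{thm:general} and~\ref{thm:bounded} place the exponent of $1/\eps$ between $5/2$ and $3$, and its value is open.

\end{document}
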